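# ORDER PRESERVING AND DESIGN ADAPTIVE ROBUST SMOOTHERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A local constant M-smoother with a convex loss is order preserving: raising a response never lowers the estimate. Local linear M-smoothers give up this property in exchange for design adaptation. We show that at interior points the exchange is unnecessary. For a nonnegative kernel and a convex loss we construct an order preserving smoother that is regression equivariant inside the convex hull of the local design, and whose percentile versions never cross. Under local regularity conditions it has the same conditional normal limit as the local linear estimator. For smooth losses the two are equal with probability tending to one.

Conversely, with independent errors of positive density, only nonnegative kernels and monotone scores have order preserving equivalents. If the errors also have finite Fisher information, we find the exact asymptotic minimax risk of all order preserving estimators under Huber's overshoot–undershoot criterion. It is determined by the Epanechnikov kernel and the antitonic information. Order preservation has two further costs: a slower rate at the boundary and, for equivariant smoothers at interior points, a sharp ceiling of 1/4 on the asymptotic breakdown point.

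*Key words and phrases.* Local linear fit; Monotone estimator; Conditional quantile; Information bound; Breakdown point.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample from $(X,Y)$, where $X\in\mathbb R^d$ has density $f$. Given a convex loss $\ell$ with right derivative $\psi$, let $m(x)$ minimize $E\{\ell(Y-a)\mid X=x\}$. For $d=1$, Fan, Hu and Truong (1991) estimate $m(x)$ by the intercept $\hat m$ of a minimizer of

$$\sum_i K(u_i)\,\ell(Y_i-a-b\cdot u_i),\qquad u_i=(X_i-x)/h .\tag{1.1}$$

See also Tsybakov (1986). They show that the asymptotic bias involves only the curvature of $m$. Behind this lies *regression equivariance*: adding an affine function of $X_i$ to each $Y_i$ adds its value at $x$ to the estimate.

Call an estimator *order preserving* if, for every design, it is nondecreasing in each $Y_i$. The local constant fit, with $b=0$ in (1.1), has this property. The local linear fit does not, even at the centre of a symmetric design. Take equal weights, $x=0$, and

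$$X=(-4,-2,-1,1,2,4),\qquad Y=(1,-1,-1,0,1,0).$$

The least absolute deviation line is zero. It passes through the points at $1$ and $4$, whose subgradients $1/3$ and $-1/3$ lie strictly inside $[-1,1]$. Raising the last response by a small $t$ therefore *lowers* the fit at $0$ by $t/3$. Huber's loss with threshold below $1/2$ behaves in the same way.

We ask whether a robust smoother can be both design adaptive and order preserving, and how accurate an order preserving estimator can be. The answer explains two assumptions of Fan, Hu and Truong, namely $K\ge0$ and $\ell''\ge0$. Asymptotically, they are exactly the conditions for an order preserving version to exist (Theorems 1 and 2). Moreover, in the location model and under the criterion of Section 4.1, no order preserving estimator of any form improves on the best of these versions (Theorem 3).

## 2 Order Preserving Smoothers

Let $K\ge0$ vanish outside the unit ball, and write $K_i=K(u_i)$. The *window* is $I=\{i:|u_i|\le1\}$, and $N$ is its size. For an affine function $L$ put $\psi_i(L)=\psi(Y_i-L(u_i))$.

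The estimating equations of (1.1) are $\sum K_i\psi_i=0$ and $\sum K_iu_i\psi_i=0$. The second has weights of both signs. We replace the equations by inequalities with nonnegative weights. Fix $s>0$, and call $L$ a *subfit* if

$$\sum_iK_i(1+e\cdot u_i)\,\psi_i(L)\ge0\quad\text{for every unit vector }e,\tag{2.1}$$

$$\sum_{i:\,u_i\in O}K_i\{\psi_i(L)+s\}\ge0\quad\text{for each of the }2^d\text{ closed orthants }O.\tag{2.2}$$

As in Perron's method for elliptic equations, we take the upper envelope

$$m^\sharp=\sup\{L(0):L\text{ is a subfit}\}\in[-\infty,\infty].$$

Condition (2.1) determines the asymptotic behaviour. Condition (2.2) serves only to exclude distant solutions.

Let $H$ be the halfspace depth of $x$ in the window. This is the least number of points $u_i$, $i\in I$, in a closed halfspace whose boundary contains $0$. Thus $H>0$ exactly when $x$ is in the convex hull of the window points. For an integer $k$ depending only on the design, with $0\le 2k<H$, put

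$$\overline Y_k=\inf\{L(0):L(u_i)\ge Y_i\text{ for all but at most }k\text{ indices }i\in I\},$$

$$\underline Y_k=\sup\{L(0):L(u_i)\le Y_i\text{ for all but at most }k\text{ indices }i\in I\}.$$

Our estimator is

$$\tilde m=\operatorname{median}(\underline Y_k,\ m^\sharp,\ \overline Y_k).\tag{2.3}$$

We take $k=0$ except in Section 4.3. If $H=0$, let $\tilde m$ be the response at the nearest design point, with ties broken by index.

**Proposition 1.** *The estimator $\tilde m$ is order preserving. It does not decrease when $\psi$ is replaced by a pointwise larger score, and it changes by at most $\max_i|Y_i-Y_i'|$ when $Y$ is replaced by $Y'$. If $H>0$, it is regression equivariant and lies within the range of the responses in the window. In particular it then reproduces affine data exactly.*

## 3 Asymptotic Properties

Write $\varepsilon=Y-m(X)$, and let $E_{x'}$ denote expectation given $X=x'$.

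**Conditions**

1. $K$ is a bounded, spherically symmetric probability density that vanishes outside the unit ball. Put $\mu_2=\int u_1^2K(u)\,du$.
2. The density $f$ is continuous and positive at $x$.
3. The function $m$ has a second order Taylor expansion at $x$.
4. For $x'$ near $x$, $E_{x'}\psi(\varepsilon)=0$ and the conditional laws of $\psi(\varepsilon)^2$ are uniformly integrable. As $(t,x')\to(0,x)$,
$$t^{-1}E_{x'}\psi(\varepsilon+t)\to\gamma>0,\qquad E_{x'}\psi(\varepsilon)^2\to\sigma^2>0,\qquad E_{x'}\{\psi(\varepsilon+t)-\psi(\varepsilon-t)\}^2\to0 .$$
5. As $x'\to x$, the conditional law of $\varepsilon$ converges weakly to a law $G$ that charges both $(-\infty,0)$ and $(0,\infty)$.
6. $h\to0$, $nh^d\to\infty$, $s\to0$ and $s/r_n\to\infty$, where $r_n=(nh^d)^{-1/2}+h^2$.

These conditions allow asymmetric and heteroscedastic errors, and losses that are not differentiable.

We call the loss *smooth* if $\psi$ is Lipschitz and $E_{x'}\omega(\varepsilon,t)\to0$ as $(t,x')\to(0,x)$. Here $\omega(y,t)$ is the essential oscillation of $\psi'$ on $[y-t,y+t]$. This covers losses with $\ell''$ bounded and uniformly continuous, as in Fan, Hu and Truong. It also covers the Huber and expectile losses when $G$ has no atom at a kink of $\psi$.

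**Theorem 1.** *Suppose Conditions 1–6 hold.*

(a) *We have $\tilde m-\hat m=o_P(r_n)$. If $nh^{d+4}$ is bounded, then for every $t$*

$$P\left(\frac{\tilde m-m(x)-\tfrac12h^2\mu_2\operatorname{tr}\nabla^2m(x)}{\tau/\sqrt{nh^d}}\le t\ \Big|\ X_1,\dots,X_n\right)=\Phi(t)+o_P(1),\qquad \tau^2=\frac{\sigma^2\int K^2}{\gamma^2f(x)} .$$

(b) *If the loss is smooth, then $P(\tilde m=\hat m)\to1$.*

For the converse, consider the location model

$$Y=m(X)+\varepsilon,\qquad \varepsilon\text{ independent of }X,\text{ with density }g>0\text{ and distribution function }G.\tag{3.1}$$

**Theorem 2.** *Assume (3.1), Condition 2, $h\to0$ and $nh^d\to\infty$. Let $K$ be bounded with compact support and $\int K>0$. Let $\chi\in L^2(G)$ be nonconstant with mean zero. Suppose that an order preserving estimator $T_n$ satisfies, for some constants $c_n$,*

$$\sqrt{nh^d}\,(T_n-c_n)=(nh^d)^{-1/2}\sum_iK(u_i)\chi(\varepsilon_i)+o_P(1).$$

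*Then $K\ge0$ almost everywhere, and $\chi$ is almost everywhere equal to a nondecreasing function.*

Thus higher order kernels and redescending scores have no order preserving equivalents, however nonlinear.

## 4 Applications

### 4.1 Nonparametric Regression

In this section we assume (3.1), with $g$ absolutely continuous and of finite Fisher information $I(g)$. Let $\hat J$ be the least concave majorant of $J(p)=g(G^{-1}(p))$ on $[0,1]$, and put

$$\psi^*=-\hat J'\circ G,\qquad i(g)=\int_0^1\hat J'(p)^2\,dp .$$

Feng, Kao, Xu and Samworth (2024) call $i(g)$ the *antitonic information*. They show that $1/i(g)$ is the best variance factor among convex M-estimators in linear regression. One has $0<i(g)\le I(g)$, with equality exactly when $g$ is log-concave.

Fix $c,C>0$ and put $\rho_n=n^{-2/(d+4)}$. As in Fan (1993), let $\mathcal C$ consist of the functions $m$ for which some $b$ satisfies

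$$|m(x')-m(x)-b\cdot(x'-x)|\le \tfrac C2|x'-x|^2\quad\text{for all }x'.$$

We use the criterion of Huber (1968),

$$\mathcal R_n(T)=\sup_{m\in\mathcal C}\max\big\{P_m(T-m(x)\ge c\rho_n),\ P_m(T-m(x)\le-c\rho_n)\big\}.$$

Let $K_E\propto(1-|u|^2)_+$ be the Epanechnikov kernel.

**Theorem 3.** *Suppose also that Condition 2 holds.*

(a) *With the infimum taken over all order preserving estimators,*

$$\lim_{n\to\infty}\inf_T\mathcal R_n(T)=\Phi(-\Delta/2),\qquad \Delta^2=i(g)\,f(x)\int(2c-C|v|^2)_+^2\,dv .$$

*The lower bound already holds for the two quadratics $\pm(c\rho_n-\frac C2|x'-x|^2)$. If $\psi^*$ is bounded, the limit is attained by $\tilde m$ with $K=K_E$, $\psi=\psi^*$ and $h^2=2c\rho_n/C$. Otherwise it is approached by truncating and centring $\psi^*$.*

(b) *Let $T_n$ be order preserving and equivariant under adding a constant to the responses. Suppose that $T_n/\rho_n$ converges in law to $N(0,V)$ when $m=0$, and to $N(-B,V)$ when $m(x')=-\frac C2|x'-x|^2$, where $V>0$. Then*

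$$B\,V^{2/d}\ge\frac C2\int|u|^2K_E(u)\,du\ \left(\frac{\int K_E^2}{f(x)\,i(g)}\right)^{2/d}.\tag{4.1}$$

For $d=1$, (4.1) reads

$$BV^2\ge \frac{9\,C}{250\,f(x)^2\,i(g)^2}.$$

The bias and variance of Theorem 1 give equality in (4.1) when $K=K_E$ and $\gamma^2/\sigma^2=i(g)$.

The usual two-point bound over $\mathcal C$, valid for all estimators, has $I(g)$ in place of $i(g)$, and it uses functions that are not smooth. An order preserving estimator cannot profit from extra smoothness, because quadratics are already least favourable for it. Nor can it recover the part of the Fisher information that convex losses miss.

The boundary adaptation of local linear fits cannot be retained.

**Theorem 4.** *Let $f$ be bounded and vanish outside $\{x':e\cdot(x'-x)\ge0\}$ for a unit vector $e$. Put $\rho_n'=n^{-2/(d+5)}$ and*

$$m_n^\pm(x')=\pm\{c\rho_n'-e\cdot(x'-x)-|x'-x|^2\}.$$

*For every $c>0$ there is $\pi_c>0$ such that all order preserving estimators satisfy*

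$$\liminf_n\max_\pm P_{m_n^\pm}\big(|T_n-m_n^\pm(x)|\ge c\rho_n'\big)\ge\pi_c .$$

For $d=1$ this is the rate $n^{-1/3}$ of the local constant fit.

### 4.2 Percentile Regression and Predictive Intervals

Let $\tilde m_p$ be (2.3) for the score $\psi_p(z)=p-1\{z<0\}$, with the same $K$, $h$ and $s$ for all $p$. Since $\psi_p$ increases with $p$, Proposition 1 shows that $p\mapsto\tilde m_p$ is nondecreasing for every sample. The predictive intervals $[\tilde m_{\alpha/2},\tilde m_{1-\alpha/2}]$ are therefore always nested. Their endpoints are order preserving and, when $H>0$, regression equivariant.

Suppose the conditional density $g(y\mid x')$ is jointly continuous, and positive at $(m(x),x)$. Then Conditions 4 and 5 hold with $\gamma=g(m(x)\mid x)$ and $\sigma^2=p(1-p)$. Theorem 1(a) thus applies without smoothing the loss.

### 4.3 Robust Smoothers

Fix the design and the responses. For an estimator based on the window, the *breakdown number* is the least number of responses whose alteration can make the estimate arbitrarily large in absolute value.

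**Theorem 5.** (a) *Let $H>0$. Every order preserving, regression equivariant estimator based on the window has breakdown number at most $\lceil H/2\rceil$. The estimator (2.3) with $k=\lceil H/2\rceil-1$ attains this bound.*

(b) *Under Conditions 1–6, $\lceil H/2\rceil/N\to1/4$ in probability. Suppose in addition that $G$ gives mass $1/2$ to each open half-line at $0$, and charges $(-t,0)$ and $(0,t)$ for all $t>0$. Then Theorem 1 remains true with $k=\lceil H/2\rceil-1$.*

Part (b) covers median regression, and symmetric errors with a density positive near $0$. In those cases the largest possible breakdown point costs no efficiency, in any dimension.

Neither property alone imposes the ceiling. The local median is order preserving, the repeated median of Siegel (1982) is regression equivariant, and both have breakdown point $1/2$.

## 5 Discussions

The closest earlier estimator is the reweighted Nadaraya–Watson method of Hall, Wolff and Yao (1999), applied to quantiles by Cai (2002). It is order preserving and its bias does not involve $f'$. Its quantile version is not regression equivariant, however. In model (3.1) with $d=1$, its bias is proportional to $m''-(m')^2g'/g$, with $g'/g$ evaluated at the error quantile. The slope term that (1.1) removes therefore returns.

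Rearrangement (Chernozhukov, Fernández-Val and Galichon, 2010) restores order in $p$, but does not address order in the responses. Hall and Müller (2003) discuss the conflict between nonnegative weights and small boundary bias for linear smoothers, and Theorem 4 extends this conflict to nonlinear ones. Ghoshal and Chatterjee (2026) obtain non-crossing for the piecewise constant fits of total variation denoising. Bassett (1991) studies monotonicity and breakdown for location estimators.

Several ingredients are borrowed. The truncated parabola is the classical least favourable function for $\mathcal C$; see Donoho and Liu (1991) and Fan (1993). The saturation at quadratics is a nonlinear, statistical analogue of Korovkin's phenomenon for positive linear operators. The bounds $\underline Y_k$ and $\overline Y_k$ come from Tukey's halfspace depth.

The quantity $i(g)$ and the score $\psi^*$ are due to Feng et al. (2024). What appears to be new is that $i(g)$ bounds *every* order preserving procedure, and not only convex M-estimators. This is already informative in the one-sample problem. Lemma 3 below, with constant $t_n$, shows that an order preserving, shift equivariant, asymptotically normal estimator of location has asymptotic variance at least $1/i(g)$.

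Our asymptotic results are pointwise in $x$, and the optimal score in Theorem 3 depends on $g$. We do not study algorithms for the $(d+1)$-dimensional maximization that defines $m^\sharp$.

## 6 Bandwidth Selection

By Theorem 1(a), the asymptotically optimal bandwidth for $\hat m$ is also optimal for $\tilde m$. When $\operatorname{tr}\nabla^2m(x)\ne0$, it is

$$h=\left(\frac{d\,\tau^2}{n\,\mu_2^2\{\operatorname{tr}\nabla^2m(x)\}^2}\right)^{1/(d+4)} .$$

The constant $s$ does not enter the limit, and $s=r_n^{1/2}$ is always admissible. Proposition 1 allows $h$ and $s$ to depend on the design. It does not cover choices that depend on the responses.

## 7 Proofs

In Lemmas 1 and 2 and the proof of Theorem 1 we subtract the tangent plane of $m$ at $x$. Equivariance permits this, since $P(H>0)\to1$ by Lemma 2. Thus $m(x)=0$, and $m_h(u)=m(x+hu)$ is $O(h^2)$ on the unit ball.

Write $z=(1,u)$, $L(u)=\theta\cdot z$, $\theta=(\theta_0,\dots,\theta_d)$ and $\nu=nh^df(x)$. The phrase "with high probability" means with probability tending to one.

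**Lemma 1.** *Assume Conditions 1–6. Let $w$ be bounded and vanish outside the unit ball, and put*

$$W_w(\theta)=\nu^{-1}\sum_iw(u_i)\psi(Y_i-\theta\cdot z_i),\qquad \xi_w=\nu^{-1}\sum_iw(u_i)\psi(\varepsilon_i).$$

*Then $\xi_w=O_P(\nu^{-1/2})$. For any $\eta_n\to0$, uniformly over $|\theta|\le\eta_n$,*

$$W_w(\theta)=\xi_w+\gamma\int w(u)\{m_h(u)-\theta\cdot z\}\,du+o_P(r_n+|\theta|).$$

**Proof.** The first claim follows from the variance of $\xi_w$. For the second we may assume $w\ge0$ and $\eta_n\ge r_n$.

Fix $\delta\in(0,1)$. For each $t=2^jr_n\le2\eta_n$, $j\ge0$, choose a $\delta t$-net of the ball $|\theta|\le t$, with cardinality bounded in terms of $\delta$ and $d$. Move the intercept of each net point by $\pm2\delta t$, and call the resulting set $\Theta_t$. Since $\psi$ is monotone and $|z|\le\sqrt2$, each $W_w(\theta)$ with $|\theta|\le t$ lies between the values of $W_w$ at two points of $\Theta_t$ within $3\delta t$ of $\theta$.

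For $\theta'\in\Theta_t$ we have $m_h-\theta'\cdot z=O(t)$ on the unit ball. Conditions 2 and 4 give, uniformly in $t$ and $\theta'$,

$$E\{W_w(\theta')-\xi_w\}=\gamma\int w\,(m_h-\theta'\cdot z)\,du+o(t),\qquad \operatorname{var}\{W_w(\theta')-\xi_w\}=o(\nu^{-1}).$$

By Chebyshev's inequality, the probability that one of these variables differs from its mean by more than $\delta t$ is at most

$$o(1)\sum_{j\ge0}(\nu\,4^jr_n^2)^{-1}=o(1).$$

Off this event, use for each $\theta$ the smallest $t\ge|\theta|$. The remainder is then at most a fixed multiple of $\delta(r_n+|\theta|)$. Since $\delta$ is arbitrary, the lemma follows. □

**Lemma 2.** *Under Conditions 1–6, $H/N\to1/2$ in probability. Let $k=0$, or let $k=\lceil H/2\rceil-1$ with $G$ as in Theorem 5(b). Then for some $\eta>0$, with high probability, $\underline Y_k\le-\eta$ and $\overline Y_k\ge\eta$.*

**Proof.** Given $N$, the pairs $(u_i,Y_i)$ in the window are independent and identically distributed, and $N\to\infty$ in probability. The law of $u_i$ converges in total variation to that of a uniform point $U$ of the ball. The Vapnik–Chervonenkis theorem for halfspaces gives $H/N\to1/2$.

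The law of $Y_i$ given $u_i$ converges to $G$ in the Lévy metric, uniformly in $u_i$. Let $\bar G(y)$ be the mass of $(y,\infty)$. Uniformly over $L=a+b\cdot u$ with $a\le\eta$, the probability that $Y_i>L(u_i)$ is therefore at least $E\bar G(2\eta+b\cdot U)-o(1)$. Since $U$ is symmetric, this expectation is at least

$$\kappa=\tfrac12\inf_{t\ge0}\{\bar G(2\eta-t)+\bar G(2\eta+t)\}.$$

By Condition 5, $\kappa\ge\bar G(2\eta)/2>0$ for small $\eta$.

In the case of Theorem 5(b), choose $t_0>0$ with $\bar G(2t_0)>3/8$, and take $\eta<t_0/4$. The sum in braces exceeds $3/4$ for $t\le t_0$. It is at least $\bar G(-t_0/2)>1/2$ for $t>t_0$. Hence $\kappa>1/4$.

In both cases $\kappa$ exceeds the limit of $k/N$. By the Vapnik–Chervonenkis theorem again, with high probability every such $L$ has more than $k$ points above it. So $\overline Y_k\ge\eta$. The other bound follows by reflection. □

The next lemma is the basis of the lower bounds. An event is *increasing* if its indicator is nondecreasing in each response. Given the design, the probability of such an event cannot fall when the independent responses are made stochastically larger.

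We use standard facts on isotonic regression; see Robertson, Wright and Dykstra (1988) and Feng et al. (2024). Let $\Pi$ be the projection of $L^2(0,1)$ onto the cone of nondecreasing functions. It is a contraction, it maps bounded functions to bounded functions, and $\langle\Pi\phi,\phi\rangle=\|\Pi\phi\|^2$. If $\phi$ has mean zero, so does $\Pi\phi$, and $p\mapsto\int_p^1\Pi\phi$ is the least concave majorant of $p\mapsto\int_p^1\phi$.

From now on, let $\phi=-(g'/g)\circ G^{-1}$. Then $\int_p^1\phi=J(p)$. Hence $\psi^*=(\Pi\phi)\circ G$ and $i(g)=\|\Pi\phi\|^2$.

**Lemma 3.** *Let $g$ be as in Section 4.1. Let $m_n,m_n'$ be regression functions, and put $t_n=(m_n'-m_n)_+$. Suppose that $\operatorname{ess\,sup}t_n(X)\to0$ and $\limsup nEt_n(X)^2\le\Lambda^2<\infty$. Then for all increasing events $E_n$,*

$$P_{m_n'}(E_n)\le\Phi\Big(\Phi^{-1}\{P_{m_n}(E_n)\}+\Lambda\sqrt{i(g)}\Big)+o(1).$$

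**Proof.** Passing to subsequences, we may assume that $nEt_n(X)^2\to\Lambda_0^2\le\Lambda^2$. Since $m_n'\le m_n+t_n$,

$$P_{m_n'}(E_n)\le P_{m_n+t_n}(E_n).$$

Put $V_i=G(Y_i-m_n(X_i))$. The event $E_n$ is increasing in the $V_i$, which under $m_n$ are uniform and independent of the design.

A location family with finite information is differentiable in quadratic mean (van der Vaart, 1998, Chapter 7). So under $m_n+t_n$, the square root of the conditional density of $V_i$ is $1+t\phi/2+o(t)$ in $L^2(0,1)$, where $t=t_n(X_i)$.

Choose a bounded $\phi_\delta$ with mean zero and $\|\phi_\delta-\phi\|\le\delta$. Let $Q_n$ be the law under which $V_i$ has conditional density $1+t_n(X_i)\phi_\delta$. Squared Hellinger distances are subadditive over products, so

$$|P_{m_n+t_n}(E_n)-Q_n(E_n)|\le\Lambda\delta+o(1).$$

Define $Q_n^*$ in the same way with $\Pi\phi_\delta$ in place of $\phi_\delta$. We have $\int_p^1\Pi\phi_\delta\ge\int_p^1\phi_\delta$ for all $p$, and $t_n\ge0$. Each $V_i$ is therefore stochastically larger under $Q_n^*$, and

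$$Q_n(E_n)\le Q_n^*(E_n).$$

Finally,

$$\log\frac{dQ_n^*}{dP_{m_n}}=\sum_i\log\{1+t_n(X_i)\,\Pi\phi_\delta(V_i)\}.$$

The summands are uniformly small. Under $P_{m_n}$ the sum therefore converges in law to $N(-\lambda^2/2,\lambda^2)$, where

$$\lambda=\Lambda_0\|\Pi\phi_\delta\|\le\Lambda(\sqrt{i(g)}+\delta).$$

The Neyman–Pearson lemma gives $Q_n^*(E_n)\le\Phi(\Phi^{-1}\{P_{m_n}(E_n)\}+\lambda)+o(1)$. Combine the four inequalities and let $\delta\to0$. □

### 7.1 Proof of Proposition 1

The claims are immediate when $H=0$, so let $H>2k$.

Suppose $L(u_i)\le Y_i\le L'(u_i)$ for all but at most $2k$ indices in $I$. If $L(0)>L'(0)$, then $L>L'$ on a closed halfspace through $0$. That halfspace contains more than $2k$ window points, which is impossible. Hence $\underline Y_k\le\overline Y_k$. Constant functions $L$ show that

$$\min_{I}Y_i\le\underline Y_k\le\overline Y_k\le\max_IY_i .$$

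All weights in (2.1) and (2.2) are nonnegative. Raising a response, or raising $\psi$, therefore enlarges the set of subfits. The bounds $\underline Y_k$ and $\overline Y_k$ are also nondecreasing in the responses, and do not involve $\psi$.

Adding $L_0(u_i)$ to each $Y_i$ adds $L_0(0)$ to all three arguments of (2.3), which gives equivariance. The Lipschitz bound follows from monotonicity and equivariance under constants. Exact reproduction follows from equivariance and the range bound at $Y=0$. □

### 7.2 Proof of Theorem 1

Let $S=(S_0,S_1)$, where $S_0=W_K$ and $S_1$ is the vector with components $W_{Ku_j}$. Condition (2.1) says that $S_0(\theta)\ge|S_1(\theta)|$.

Put $D=\int Kzz^\top du=\operatorname{diag}(1,\mu_2,\dots,\mu_2)$, and

$$\theta^*=D^{-1}\Big\{\int Kz\,m_h\,du+\frac1{\gamma\nu}\sum_iK_iz_i\psi(\varepsilon_i)\Big\}=O_P(r_n).$$

By Lemma 1, uniformly on any shrinking neighbourhood of $0$,

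$$S(\theta)=-\gamma D(\theta-\theta^*)+o_P(r_n+|\theta-\theta^*|).\tag{7.1}$$

*The local linear fit.* The vector $-\nu S(\theta)$ is a subgradient of the convex function (1.1). Fix $\delta>0$. By (7.1), with high probability this subgradient points strictly outward at every point of the sphere $|\theta-\theta^*|=\delta r_n$. All minimizers $\hat\theta$ then lie in the corresponding ball. Hence $\hat\theta=\theta^*+o_P(r_n)$.

*Exclusion of distant subfits.* Put $\eta_n=\sqrt s$ and $c_0=\frac12\int K|u_1|\,du$. Note that $r_n=o(s)$ and $s=o(\eta_n)$. For each orthant $O$, consider the functions

$$u\mapsto\eta_n\qquad\text{and}\qquad u\mapsto\eta_n(|u_j|-c_0),\quad j=1,\dots,d,$$

which are affine on $O$. Apply Lemma 1 with $w=K1_O$. For these functions, the left side of (2.2) divided by $\nu$ equals $-\gamma2^{-d}\eta_n\{1+o_P(1)\}$ in the first case, and $-\gamma2^{-d}c_0\eta_n\{1+o_P(1)\}$ in the second. With high probability they all violate (2.2) on $O$. By monotonicity, so does any $L$ that dominates one of them on $O$.

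Given $\theta$, choose $O$ to contain its slope vector. On $O$ we have $\theta\cdot z=\theta_0+\sum_j|\theta_j||u_j|$. It follows that, with high probability,

$$\text{every subfit with }\theta_0\ge-c_0\eta_n\text{ satisfies }\max_{0\le j\le d}|\theta_j|\le\eta_n .\tag{7.2}$$

Here we used $c_0\le 1/2$.

Conversely, any $\theta=O_P(r_n)$ satisfies (2.2) with high probability. Indeed, the left side divided by $\nu$ is then $O_P(r_n)+s\{2^{-d}+o_P(1)\}$.

*Proof of* (a). Let $\theta=\theta^*+(\alpha,\zeta)$ be a subfit with $\alpha\ge0$. By (7.2), the expansion (7.1) applies to it. The inequality $S_0\ge|S_1|$ becomes

$$\gamma(\alpha+\mu_2|\zeta|)\le o_P(1)\,(r_n+\alpha+|\zeta|),$$

uniformly over such subfits. Hence $m^\sharp\le\theta_0^*+o_P(r_n)$.

At $\theta=\theta^*-(\delta r_n,0)$ we have $S_0=\gamma\delta r_n+o_P(r_n)$ and $S_1=o_P(r_n)$. This $\theta$ is a subfit with high probability, for every $\delta>0$. Therefore $m^\sharp=\theta_0^*+o_P(r_n)$. By Lemma 2, $\tilde m=m^\sharp$ with high probability. This proves that $\tilde m-\hat m=o_P(r_n)$.

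By Condition 3,

$$\theta_0^*=\tfrac12h^2\mu_2\operatorname{tr}\nabla^2m(x)+o(h^2)+\frac1{\gamma\nu}\sum_iK_i\psi(\varepsilon_i).$$

Given the design, the last term is a sum of independent centred variables with total variance $\tau^2\{1+o_P(1)\}/(nh^d)$. Uniform integrability gives Lindeberg's condition in probability. If $nh^{d+4}$ is bounded, all remainders are $o_P((nh^d)^{-1/2})$. By Markov's inequality they are also negligible conditionally on the design. The normal limit follows.

*Proof of* (b). Now $\psi$ is continuous, so $S(\hat\theta)=0$. Hence $\hat\theta$ is a subfit with high probability.

For $\max_j|\theta_j|\le\eta_n$, write

$$\psi(Y_i-\theta\cdot z_i)-\psi(Y_i-\hat\theta\cdot z_i)=-Q_i\,(\theta-\hat\theta)\cdot z_i .$$

With high probability, each $Q_i$, $i\in I$, is an average of $\psi'$ over a subinterval of $[\varepsilon_i-t,\varepsilon_i+t]$, where $t$ is a fixed multiple of $\eta_n$. So $Q_i$ is within $\omega(\varepsilon_i,t)$ of

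$$q_i=\{\psi(\varepsilon_i+t)-\psi(\varepsilon_i)\}/t .$$

The $q_i$ are bounded, and their conditional means tend to $\gamma$. Hence $\nu^{-1}\sum K_iq_iz_iz_i^\top\to\gamma D$ in probability. Smoothness gives $\nu^{-1}\sum K_i\omega(\varepsilon_i,t)\to0$ in probability. Thus, uniformly in $\theta$,

$$S(\theta)=-\gamma D(\theta-\hat\theta)+o_P(1)\,|\theta-\hat\theta| .$$

If $\theta=\hat\theta+(\alpha,\zeta)$ is a subfit with $\alpha\ge0$, then (7.2) and (2.1) give

$$\gamma(\alpha+\mu_2|\zeta|)\le o_P(1)\,(\alpha+|\zeta|).$$

With high probability this forces $\alpha=0$ and $\zeta=0$. So $m^\sharp=\hat m$, and Lemma 2 completes the proof. □

### 7.3 Proof of Theorem 2

Put $V_i=G(\varepsilon_i)$. Let $A$ be a bounded Borel set, and let

$$\phi_0=1_{(q,q+\delta)}-1_{(p,p+\delta)},\qquad 0<p<q<1-\delta .$$

Let $Q_n$ be the law under which $V_i$ has conditional density $1+(nh^d)^{-1/2}1_A(u_i)\phi_0$. Since $\int_v^1\phi_0\ge0$ for all $v$, the responses are stochastically larger under $Q_n$. Therefore

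$$Q_n(T_n>c_n)\ge P(T_n>c_n)\to\tfrac12 .$$

By Le Cam's third lemma (van der Vaart, 1998, Chapter 6), under $Q_n$ the variable $\sqrt{nh^d}(T_n-c_n)$ has a nondegenerate normal limit with mean

$$f(x)\int_AK\,du\ \int_0^1\chi(G^{-1}(v))\,\phi_0(v)\,dv .\tag{7.3}$$

This mean must be nonnegative.

First take $A$ to contain the support of $K$. Then the moving averages of $\chi\circ G^{-1}$ are nondecreasing for every width $\delta$. Letting $\delta\to0$ shows that $\chi$ is almost everywhere equal to a nondecreasing function.

Since $\chi$ is not constant, some $\phi_0$ makes the second integral in (7.3) positive. Hence $\int_AK\ge0$ for every $A$. □

### 7.4 Proof of Theorem 3

(a) Let $m_n'(x')=c\rho_n-\frac C2|x'-x|^2$ and $m_n=-m_n'$. Both belong to $\mathcal C$. Put $k_0(v)=(2c-C|v|^2)_+$. Then

$$t_n(x+\sqrt{\rho_n}\,v)=\rho_nk_0(v).$$

Since $n\rho_n^{(d+4)/2}=1$, we have $nEt_n(X)^2\to f(x)\int k_0^2$.

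Let $T$ be order preserving, and let $R$ be its risk over these two functions. The event $E_n=\{T>0\}$ is increasing, with $P_{m_n}(E_n)\le R$ and $P_{m_n'}(E_n)\ge1-R$. Lemma 3 gives

$$1-R\le\Phi(\Phi^{-1}(R)+\Delta)+o(1).$$

So $R\ge\Phi(-\Delta/2)-o(1)$.

For the upper bound, let $\psi$ be bounded and nondecreasing, with $E\psi(\varepsilon)=0$ and

$$\gamma=-\int\psi g'=\langle\psi\circ G^{-1},\phi\rangle>0 .$$

Then Conditions 4 and 5 hold, because $t\mapsto g(\cdot-t)$ is differentiable in $L^1$. Take $K=K_E$ and $h^2=2c\rho_n/C$.

On $\{H>0\}$, equivariance and order preservation give, for all $m\in\mathcal C$,

$$\tilde m(Y)-m(x)\le\tilde m\big((\varepsilon_i+\tfrac C2|X_i-x|^2)_i\big).$$

The reverse inequality holds with $-C$ in place of $C$. Up to $P(H=0)\to0$, the risk is thus bounded by the risk at the two fixed functions $\pm\frac C2|x'-x|^2$.

Theorem 1(a) applies to these functions. In units of $\rho_n$, the absolute bias and the standard deviation are

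$$\frac{\int\frac C2|v|^2k_0}{\int k_0}=c-\frac{\int k_0^2}{2\int k_0}\qquad\text{and}\qquad\frac\sigma\gamma\,\frac{(\int k_0^2)^{1/2}}{f(x)^{1/2}\int k_0}.$$

Therefore

$$\limsup_n\mathcal R_n(\tilde m)\le\Phi\Big(-\frac\gamma{2\sigma}\Big\{f(x)\int k_0^2\Big\}^{1/2}\Big).$$

For $\psi=\psi^*$ we have $\gamma=\langle\Pi\phi,\phi\rangle=i(g)=\sigma^2$, and the right side is $\Phi(-\Delta/2)$. If $\psi^*$ is unbounded, its centred truncations converge to it in $L^2(G)$. Along them, $\gamma/\sigma\to\sqrt{i(g)}$.

(b) For $a>0$ put $k_a(v)=(a-\frac C2|v|^2)_+$. Apply Lemma 3 with

$$m_n=0,\qquad m_n'(x')=a\rho_n-\tfrac C2|x'-x|^2,\qquad E_n=\{T_n>0\}.$$

We have $P_{m_n}(E_n)\to1/2$. By shift equivariance, $P_{m_n'}(E_n)\to\Phi((a-B)/\sqrt V)$. Hence

$$a-B\le\Big\{V\,i(g)f(x)\int k_a^2\Big\}^{1/2}.$$

Write $R_a=(2a/C)^{1/2}$ for the radius of the support of $k_a$. Choose $a$ so that

$$V\,i(g)f(x)=\frac{\int k_a^2}{(\int k_a)^2}=R_a^{-d}\int K_E^2 .$$

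Then

$$B\ge a-\frac{\int k_a^2}{\int k_a}=\frac C2R_a^2\int|u|^2K_E(u)\,du .$$

Substituting the value of $R_a$ gives (4.1). □

### 7.5 Proof of Theorem 4

Apply Lemma 3 with $m_n'=m_n^+$ and $m_n=m_n^-$. On the support of $f$ we have $t_n\le2c\rho_n'$. Moreover, $t_n$ vanishes there unless

$$0\le e\cdot(x'-x)\le c\rho_n'\qquad\text{and}\qquad|x'-x|^2\le c\rho_n' .$$

This set has volume $O((c\rho_n')^{(d+1)/2})$. Hence $nEt_n(X)^2\le\Lambda^2$, where $\Lambda^2$ is a constant multiple of $c^{(d+5)/2}$. The argument for the lower bound in Theorem 3(a) gives the claim, with $\pi_c=\Phi(-\Lambda\sqrt{i(g)}/2)$. □

### 7.6 Proof of Theorem 5

Choose $e$ so that exactly $H$ window points satisfy $e\cdot u_i\ge0$. Split them into sets $A$ and $A'$, each of size at most $\lceil H/2\rceil$. Choose $\delta>0$ so small that $L_t(u)=t(\delta+e\cdot u)$ is negative at all the other window points, for every $t>0$.

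Form $Y'$ from $Y$ by adding $L_t(u_i)$ on $A$. Form $Y''$ from $Y$ by subtracting $L_t(u_i)$ on $A'$. Then $Y_i'\ge Y_i''+L_t(u_i)$ throughout the window. An order preserving, regression equivariant $T$ therefore satisfies

$$T(Y')-T(Y'')\ge t\delta .$$

As $t\to\infty$, one of the two estimates is unbounded. So the breakdown number is at most $\lceil H/2\rceil$.

Now let $k=\lceil H/2\rceil-1$, so that $2k<H$. After at most $k$ responses are altered, constant functions $L$ show that $\underline Y_k$ and $\overline Y_k$ still lie within the range of the original responses. So does $\tilde m$. This proves (a).

Part (b) follows from Lemma 2, which is the only place where $k$ enters the proof of Theorem 1. □
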